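# Modification-Fair $H$-Free Editing: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every fixed graph $H$, a theorem of Cai states that destroying all induced copies of $H$ by at most $k$ edge modifications is fixed-parameter tractable in $k$. Froese, Kellerhals, and Niedermeier introduced *modification fairness*, which asks that each group of vertices bear a share of the modifications proportional to its size. They proved that Cluster Editing, the case $H=P_3$, stays fixed-parameter tractable under this constraint for two groups. We determine exactly how much of Cai's theorem survives. Modification-Fair $H$-Free Editing is fixed-parameter tractable, for any number of groups, if $H$ is an induced subgraph of the path $P_4$. For every other graph $H$ it is W[1]-hard, already for two groups and perfect fairness. In particular, fairly destroying all triangles is W[1]-hard. Up to complementation, cluster graphs and cographs are the only nontrivial tractable targets defined by one forbidden induced subgraph.

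## 1 Introduction

Editing a network into a well-structured one distorts it, and the distortion may fall mostly on one group of vertices. Froese, Kellerhals, and Niedermeier [9] therefore proposed to balance the average number of modifications per vertex across the groups. They studied this constraint for Cluster Editing and found that it preserves fixed-parameter tractability in the number $k$ of modifications.

Unlike fairness notions that prescribe the composition of clusters, their constraint makes sense for every edge modification problem. This raises a general question about the computational price of fairness. Cai [4] showed that editing to an $H$-free graph is fixed-parameter tractable for every $H$. Does fairness preserve this, or are cluster graphs special?

We show that they are special. A fair solution may have to contain modifications that serve only to restore the balance, and finding room for them can be hard. For an example, let $H$ be the triangle and let $F$ be any graph. Color the vertices of $F$ blue, subdivide each edge by a red vertex, and add a red vertex $z$ adjacent to all blue vertices. Inserting an edge from $z$ to a red vertex closes two triangles, which must be destroyed by deleting red–blue edges. Edges of $F$ with a common endpoint can share a deletion. Hence many insertions at the cost of few deletions correspond to a dense subgraph of $F$.

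**Related work.** The closest result is the algorithm of [9] for $H=P_3$ and two colors. That paper suggests considering more colors and other target classes, such as $s$-plex cluster graphs. Parameterized algorithms for proportionally composed clusters appear in [2]. "Fair deletion" problems [15] bound the number of modifications at each vertex from above only.

Without fairness, Aravind, Sandeep, and Sivadasan [1] proved that $H$-Free Editing is NP-hard if $H$ has at least three vertices. Cai and Cai [5] and Marx and Sandeep [14] studied its kernelization. Froese et al. [10] recently proved W[1]-hardness in the number of *deletions* when $H$ is a clique minus an edge. All of these problems are fixed-parameter tractable in $k$.

We use several ideas from this literature. Removing the vertices of extreme degree is due to [1]. The plan of reducing in this way to 3-connected graphs and a few exceptions, including the treatment of regular graphs, follows [14]. Protecting a vertex pair by an attached near-copy of $H$ is standard [5], as is substituting an instance into a replicated context (see, e.g., [16]). Our counting of twin classes resembles an argument of Bonamy et al. [3]. That implications make exact-cardinality problems W[1]-hard is familiar from constraint satisfaction [13].

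**Our contributions.** Our main result is the following classification.

**Theorem 1.** *Let $H$ be a graph. If $H$ is an induced subgraph of $P_4$, then Modification-Fair $H$-Free Editing is fixed-parameter tractable in $k$, even if the number $c$ of colors is part of the input. Otherwise, it is W[1]-hard in $k$ for every fixed $c\ge2$, even for tolerance $\delta=0$.*

| Target class | Colors | Tolerance $\delta$ | Complexity in $k$ | Ref. |
|---|---|---|---|---|
| $H$-free, $H$ an induced subgraph of $P_4$ | any number | part of the input | FPT | Theorem 3 |
| $H$-free, every other $H$ | any fixed $c\ge 2$ | $0$ | W[1]-hard | Theorem 5 |
| $H$-free, every $H$ | any number | fixed and positive | FPT | Proposition 4 |
| $s$-plex cluster graphs, $s$ fixed | any number | part of the input | FPT | Theorem 3 |

*Table 1: Overview of the results.*

The hardness proof has two steps. Section 3 extends the triangle example to every $H$ that is not an induced subgraph of $P_4$. The resulting graphs have far more blue than red vertices. As fairness compares *averages*, it cannot force many modifications onto so small a red group. Section 4 therefore enlarges the red group, without creating a copy of $H$ and without creating any new modifiable red pair.

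**Problem definition and initial observations.** Copies of a graph are always induced, and a graph is *$H$-free* if it contains no copy of $H$. For $S\subseteq\binom{V(G)}2$, the graph $G_S$ arises from $G$ by flipping the adjacency of all pairs in $S$. Given a partition of $V(G)$ into nonempty color classes $V_1,\dots,V_c$, let

$$\lambda_i(S)=\frac1{|V_i|}\sum_{e\in S}|e\cap V_i|\qquad\text{and}\qquad\Delta(S)=\max_i\lambda_i(S)-\min_i\lambda_i(S).$$

For $c=2$, this is the fairness measure of [9].

> **Modification-Fair $H$-Free Editing**
> **Input:** A graph $G$ with $V(G)=V_1\uplus\dots\uplus V_c$, an integer $k$, and a rational $\delta\ge0$.
> **Question:** Is there a set $S\subseteq\binom{V(G)}2$ with $|S|\le k$ and $\Delta(S)\le\delta$ such that $G_S$ is $H$-free?

The definition extends to finite families $\mathcal F$ of forbidden graphs. The problems for $H$ and for its complement $\overline H$ are equivalent.

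**Observation 2.** *If there is a solution $S$ with $\max_i\lambda_i(S)\le\delta$, then a solution can be found in $2^{O(k)}n^{O(1)}$ time.*

*Proof.* Every subset of $S$ satisfies the fairness constraint. Cai's branching algorithm [4] lists all inclusion-minimal sets of at most $k$ modifications that destroy the forbidden subgraphs, and one of them is a subset of $S$. ∎

We write $h=|V(H)|$, and $+$ and $\vee$ for disjoint union and join. A graph is *tame* if it is an induced subgraph of $P_4$, and *wild* otherwise. The tame graphs are $K_1$, $K_2$, $2K_1$, $P_3$, $\overline{P_3}$, $P_4$, and the graph without vertices. Both notions are invariant under complementation.

**Parameterized complexity.** A problem is *fixed-parameter tractable* (FPT) in $k$ if it is solvable in $f(k)\,n^{O(1)}$ time for a computable $f$. A W[1]-hard problem has no such algorithm unless FPT = W[1]. Our reductions start from Clique, which is W[1]-hard in the size of the clique [7].

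## 2 Modification Fairness: The Dichotomy

We begin with the tractable cases.

**Theorem 3.** *Let $\mathcal F$ be a finite family such that first-order model checking on vertex-labeled $\mathcal F$-free graphs is FPT in the length of the formula. Then Modification-Fair $\mathcal F$-Free Editing is FPT in $k$ for any number of colors. This applies to $\mathcal F=\{H\}$ with $H$ tame, and to $s$-plex cluster graphs for fixed $s$.*

*Proof.* If $c>2k$, then every solution leaves some color untouched. Hence $\Delta(S)=\max_i\lambda_i(S)$, and Observation 2 decides the instance.

Let $c\le2k$. Use branching to find a set $S_0$ of at most $k$ pairs such that $G_{S_0}$ is $\mathcal F$-free, and reject if there is none. In $G_{S_0}$, label the color classes and give each endpoint of a pair in $S_0$ a label of its own. Adjacency in $G$ is now definable by a formula of length bounded in $k$.

The value $\Delta(S)$ depends only on the colors of the endpoints of the pairs in $S$. Enumerate all $j\le k$ and all sequences of $2j$ colors that give $\Delta\le\delta$. For each sequence, a first-order sentence of length bounded in $k$ states that there are $j$ distinct pairs with these endpoint colors whose flipping makes $G$ $\mathcal F$-free. Evaluate these sentences on $G_{S_0}$.

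For tame $H$, all $H$-free graphs are cographs. They have clique-width at most two, and a corresponding expression is computable in polynomial time, so model checking is FPT [6].

The $s$-plex cluster graphs are the graphs in which the complement of each component has maximum degree below $s$. They are characterized by finitely many forbidden induced subgraphs [12]. Replace each component by its complement together with a new labeled vertex adjacent to all of it. The original adjacency is first-order definable in the result. The resulting graphs form a class of bounded expansion, on which model checking is FPT [8]. ∎

A fixed positive tolerance makes the constraint vacuous for large groups, so it is easy for every $H$.

**Proposition 4.** *For every $H$ and every fixed rational $\delta>0$, Modification-Fair $H$-Free Editing is FPT in $k$.*

*Proof.* Write $\delta=p/q$ with positive integers $p,q$. By Observation 2, it suffices to look for solutions $S$ with $\lambda_i(S)>\delta$ for some $i$. Then $|V_i|<2kq$, and every color $j$ satisfies
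$$\lambda_j(S)\ge\lambda_i(S)-\delta\ge\frac1{q|V_i|}>\frac1{2kq^2}.$$
As $\sum_j\lambda_j(S)|V_j|\le2k$, we get $n<4k^2q^2$ and can use brute force. ∎

The rest of the paper proves the lower bound, which together with Theorem 3 gives Theorem 1.

**Theorem 5.** *For every wild graph $H$ and every $c\ge2$, Modification-Fair $H$-Free Editing with $c$ colors and $\delta=0$ is W[1]-hard in $k$.*

We reduce from the following problem.

> **Dense Subgraph**
> **Input:** A graph $F$ and positive integers $\alpha,\beta$ in unary, with $\beta\le|V(F)|$.
> **Question:** Does $F$ have $\alpha$ edges with at most $\beta$ endpoints in total?

Throughout, $K=\alpha+\beta$ and $N=2K+1$. We will often use that, among $N$ disjoint vertex sets, at least one is untouched by any given $K$ pairs. An instance is *$\gamma$-restricted* if both $K$ and the girth of $F$ exceed $\gamma$.

**Lemma 6.** *For every $\gamma\in\mathbb N$, Dense Subgraph is W[1]-hard in $K$ on $\gamma$-restricted instances.*

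*Proof.* Let $(F_0,\kappa)$ be a Clique instance, where we may assume $\kappa>\gamma+3$. Put $\alpha=(\gamma+1)\binom\kappa2$ and $\beta=\kappa+\gamma\binom\kappa2$. Obtain $F$ by subdividing every edge of $F_0$ exactly $\gamma$ times and adding $\beta$ isolated vertices. A $\kappa$-clique yields a solution.

Conversely, take a subgraph of $F$ with $\alpha$ edges and at most $\beta$ vertices, and repeatedly delete vertices of degree at most one. This does not decrease the number of edges minus the number of vertices. What remains is the subdivision of a subgraph of $F_0$ with $v$ vertices and $e$ edges, where
$$e-v\ge\tbinom\kappa2-\kappa\qquad\text{and}\qquad v+\gamma e\le\kappa+\gamma\tbinom\kappa2.$$
As $e\le\binom v2$, the first inequality gives $v\ge\kappa$, and then $e\ge\binom\kappa2$. The second forces equality in both, so the subgraph is a $\kappa$-clique. ∎

The next definition separates the graph theory from the arithmetic of averages.

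**Definition 7.** Let $I=(F,\alpha,\beta)$ be an instance of Dense Subgraph. An *$H$-encoding* of $I$ is a graph $G$ with a set $R\subseteq V(G)$ such that the following hold.

* **(E1)** If $I$ is a yes-instance, then $G_S$ is $H$-free for some set $S$, called a *witness*, that consists of $\alpha$ pairs inside $R$ and $\beta$ pairs with exactly one endpoint in $R$.
* **(E2)** If $G_S$ is $H$-free for some set $S$ of at most $K$ pairs, at least $\alpha$ of which lie inside $R$, then $I$ is a yes-instance.

The graph $H$ is *encodable* if, for some constant $\gamma$, an $H$-encoding of every $\gamma$-restricted instance is computable in polynomial time. It is *paddable* if the algorithm can also output a set $P\subseteq R$ such that
$$|P|\ge K^2,\qquad|V(G)|\le K^\gamma|P|,$$
and (E1) holds with a witness that does not touch $P$.

We may always increase $\gamma$. Complementing $G$ shows that both properties pass from $H$ to $\overline H$. We defer the proof of the following theorem to Sections 3 and 4.

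**Theorem 8.** *Every wild graph is paddable.*

**Construction 1 (for Theorem 5).** By complementation, assume that $H$ is connected. Let $\gamma\ge4h$, and let $(G,R,P)$ be given by Theorem 8 for a $\gamma$-restricted instance $I$. Put $\rho=2\alpha+\beta\le2K$ and $f=4K^{\gamma+1}$.

Color $R$ red, except for fewer than $\rho$ vertices of $P$, chosen so that the number of red vertices is $t\rho$ for an integer $t$. Color the rest of $G$ blue. At least $|P|/2$ vertices are red, so $t\ge|P|/(4K)\ge h$. Hence $tf\ge|V(G)|$ and $tf\ge hf$.

Add $f$ disjoint blue copies of $H$, and add isolated blue vertices until there are exactly $t(2f+\beta)$ blue vertices. For each of the other $c-2$ colors, add $f$ disjoint copies of $H$ and isolated vertices, with $2tf$ vertices in total. Call the result $G'$, and set $k=K+(c-1)f$ and $\delta=0$. ◇

**Lemma 9.** *Construction 1 returns a yes-instance if and only if $I$ is a yes-instance.*

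*Proof.* Let $I$ be a yes-instance. Take a witness that avoids $P$, and flip one further pair in each added copy of $H$. These are $k$ modifications. The result is $H$-free because $H$ is connected. The pairs have $\rho$ red endpoints, $2f+\beta$ blue endpoints, and $2f$ endpoints of every other color. Thus every $\lambda_i$ equals $1/t$.

Conversely, let $S'$ be a solution. Each added copy of $H$ contains a pair of $S'$, which leaves at most $K$ other pairs. There are at least $2f$ blue endpoints. Since $\Delta(S')=0$, the number of red endpoints is at least
$$\rho\cdot\frac{2f}{2f+\beta}=\rho-\frac{\beta\rho}{2f+\beta}>\rho-1.$$
So at most $K$ pairs have at least $\rho=K+\alpha$ red endpoints, and at least $\alpha$ of them lie inside $R$. The restriction of $S'$ to $V(G)$ makes $G$ $H$-free, so $I$ is a yes-instance by (E2). ∎

The construction takes polynomial time, and $k$ is polynomial in $K$. Theorem 5 therefore follows from Lemmas 6 and 9 and Theorem 8.

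## 3 Encoding Dense Subgraphs

In this section we disregard the size of $R$ and prove the following.

**Theorem 10.** *Every wild graph is encodable.*

Our basic gadget forbids modifications. Let $a,b$ be distinct vertices of $H$. In some other graph, let $X$ be a vertex set and let $w\notin X$. Assume that $w$ has no neighbor in $X$ if $ab\in E(H)$, and that $w$ is adjacent to all of $X$ otherwise.

An *$ab$-lock on $(X,w)$* consists of the *terminals* $X\cup\{w\}$ and a new copy of $H-\{a,b\}$, its *interior*. Every vertex of $X$ is joined to the interior as $a$ is in $H$, and $w$ is joined as $b$ is. Interior vertices have no further neighbors. To *lock $(X,w)$ with $ab$* means to add $N$ such locks. Afterwards, any set of at most $K$ modifications that contains a pair $xw$ with $x\in X$ leaves a copy of $H$, formed by $x$, $w$, and an untouched interior.

**Construction 2 (for Theorem 10).** Fix a vertex $s$ of $H$, two distinct neighbors $a,b$ of $s$, and an edge $e$ of $H$. Given $(F,\alpha,\beta)$, start with the vertex set $\{z\}\cup E(F)\cup V(F)$, and join $z$ to all of $V(F)$.

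For every $x\in E(F)$ and each endpoint $y$ of $x$, add a copy of $H$ without the edge $sa$, and identify $s,a,b$ with $z,x,y$, respectively. This is the *link* $(x,y)$; its other vertices are new and form its interior.

For all distinct $x,x'\in E(F)$, lock $(\{x\},x')$ with $e$. Let $G$ be the resulting graph and $R=\{z\}\cup E(F)$. ◇

Call $H$ *hinged* if it has a triangle and some edge, a *hinge*, lies in all of its triangles.

**Lemma 11.** *If $H$ is 3-connected, hinged, $C_4$, or $C_5$, then $H$ is encodable. If $H$ is hinged and has $p$ triangles, then the encoding and its witness $S$ can be chosen so that every edge of $G_S$ lies in fewer than $p$ triangles.*

*Proof.* Use Construction 2 with $\gamma\ge h$. We first verify (E2). Let $S$ be as in (E2). Because of the locks, $S$ contains no pair inside $E(F)$. Hence $X=\{x\in E(F):zx\in S\}$ has at least $\alpha$ elements, and $S$ has at most $\beta$ further pairs. For every $x\in X$ and each endpoint $y$ of $x$, one of these further pairs lies in the link $(x,y)$, since otherwise the link becomes a copy of $H$. This pair contains $y$ or an interior vertex of the link, so it determines $y$. Thus the edges in $X$ have at most $\beta$ endpoints.

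For (E1), take a set $X$ of $\alpha$ edges and a set $Y$ of exactly $\beta$ vertices containing their endpoints. Let $S=\{zv:v\in X\cup Y\}$. In $G_S$, every link induces $H$ with $zx$, $zy$, or both deleted. We show that $G_S$ is $H$-free.

*$H$ is 3-connected.* Let $C$ be a copy of $H$ in $G_S$. Each link and each lock has $h$ vertices and fewer edges than $H$, so none contains $C$. Since a lock has only two terminals, $C$ avoids all lock interiors.

Delete $z$ and all lock interiors. A cycle in the remaining graph that uses edges of two links crosses every link it uses from one end to the other. It therefore follows a cycle of the incidence graph of $F$ and has more than $h$ vertices. Now $C-z$ is 2-connected, so any two of its edges lie on a common cycle with at most $h$ vertices. Hence $C-z$, and with it $C$, lies in one link, a contradiction.

*$H=C_h$ with $h\in\{4,5\}$.* In $G_S-z$, links are paths of length $h-2$ and locks are paths of length $h-1$. A cycle avoiding $z$ uses two locks or at least three of these paths, so its length is at least $\min\{2h-2,3h-6\}>h$. The two ends of a link are never both adjacent to $z$. So a cycle through $z$ has length at least $2+\min\{h-1,2h-4\}>h$.

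*$H$ is hinged.* Choose a hinge $e=ab$ and a common neighbor $s$ of $a$ and $b$. Every triangle of $G_S$ lies in a link or in a lock, and the locks are triangle-free. The link $(x,y)$ has $p-1$ triangles, each consisting of $x$, $y$, and an interior vertex. Triangles in different links therefore share no edge. So every edge of $G_S$ lies in fewer than $p$ triangles, whereas the hinge of $H$ lies in $p$. ∎

Let $L$ and $T$ be the sets of vertices of minimum and of maximum degree in $H$, respectively. The next lemma adapts the reduction of [1].

**Lemma 12.** *If $H-L$ or $H-T$ is wild and encodable, then $H$ is encodable.*

*Proof.* By complementation, it suffices to treat $H'=H-L$. Let $(G,R)$ be an $H'$-encoding. For every injection $\varphi\colon V(H')\to V(G)$, add $N$ copies of $H[L]$, each joined to the image of $\varphi$ as $L$ is joined to $V(H')$ in $H$. Keep $R$ unchanged.

After applying a witness for $(G,R)$, the degree of each new vertex is the minimum degree of $H$. A copy of $H$ would thus contain a copy of $H'$ within $V(G)$. This proves (E1). Conversely, after at most $K$ modifications, every copy of $H'$ within $V(G)$ extends to a copy of $H$ by an untouched copy of $H[L]$. This proves (E2). ∎

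It remains to see that Lemma 11 covers all graphs at which this reduction stops.

**Lemma 13.** *If $H$ is wild and both $H-L$ and $H-T$ are tame, then $H$ or $\overline H$ is 3-connected, hinged, $C_4$, or $C_5$.*

*Proof.* Up to complementation, the wild graphs with $h\le4$ are $K_4$, $C_4$, and the hinged graphs $K_3$, $K_3+K_1$, $K_1\vee\overline{P_3}$, and $K_2\vee2K_1$. So let $h\ge5$. Let $d$ and $D$ be the minimum and maximum degree of $H$.

*Case 1: $H$ is regular.* By complementation, assume $h\le2d+1$. Suppose that $H$ is not 3-connected. Then $V(H)=X\uplus U\uplus Y$, where $|U|\le2$ and $X,Y$ are nonempty with no edges between them. We have $|X|,|Y|\ge d+1-|U|$, so $h\ge2d$. If $d=2$, then $H=C_5$. If $d=3$, then $h=6$, but both cubic graphs on six vertices are 3-connected.

Let $d\ge4$. Then $|X|,|Y|\ge3$, so $\overline H[X\cup Y]$ is 3-connected. The degree of $\overline H$ is at least three. If it is at least four, then each vertex of $U$ has at least three neighbors in $X\cup Y$ in $\overline H$. If it is three, then $\overline H$ has no edge between $U$ and $X\cup Y$, which forces $U=\emptyset$. In both cases, $\overline H$ is 3-connected.

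*Case 2: $H$ is not regular.* By complementation, assume $t:=|T|\le|L|$. Then $H-T$ has three or four vertices. Let $M=V(H)\setminus(L\cup T)$, and let $e$ and $e'$ be the numbers of edges of the tame graphs $H[T]$ and $H-T$. Counting the edges that leave $T$ gives
$$\sum_{v\notin T}\deg(v)-2e'=tD-2e.\tag{1}$$
Every degree in the sum is at most $D-1$.

Suppose that $H-T$ has three vertices. Then $e'\in\{1,2\}$ and $t\in\{2,3\}$.

* If $t=3$, then the left side of (1) is at most $3D-5$ and the right side is at least $3D-4$, which is impossible.
* If $t=2$, then (1) gives $D\ge3+2e'-2e\ge3$. If $D=4$, then both vertices of $T$ are universal. As $H-T$ is not regular, $M\ne\emptyset$ and $H-L$ contains a triangle, a contradiction. So $D=3$, $e=e'=1$, and all vertices outside $T$ have degree two. Then $H=\overline{P_5}$, which has exactly one triangle and is hinged.

Otherwise, $H-T=P_4$ and $e'=3$.

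* If $t=1$, then $D\ge3$, so the vertex in $T$ is adjacent to an inner vertex of the path. That vertex has degree three, so $D=4$. Then $H=K_1\vee P_4$ and $H-L$ is a triangle, a contradiction.
* If $t=2$ and $M\ne\emptyset$, then $d\le D-2$, and (1) gives $D\ge6-e$. Since $D\le4+e$, we get $D=5$. Again $H-L$ contains a triangle.
* If $t=2$ and $M=\emptyset$, then (1) reads $2d-D=3-e$. With $d<D\le4+e$, this forces $e=1$, $D=4$, and $d=3$, so $\overline H=P_6$. As $P_6$ has neither $K_{1,3}$ nor $K_{2,2}$ as a subgraph, $H$ is 3-connected.
* If $t=3$, then (1) gives $D\ge10-2e\ge6=h-1$, although $T$ is not a clique.
* If $t=4$, then $e=3$, and (1) gives the contradiction $4D-10\ge4D-6$. ∎

Theorem 10 follows from Lemmas 11, 12, and 13 by induction on $h$.

## 4 Padding the Red Group

We now prove Theorem 8. Giving every new red pair its own locks would add quadratically many blue vertices. The locks must therefore be shared among many pairs, and shared locks can combine into copies of $H$. We control this through the modules of $H$.

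A *module* is a vertex set $M$ such that every vertex outside $M$ is adjacent to all or to none of $M$. It is *proper* if it is not the whole vertex set. Two vertices forming a module are *true twins* if they are adjacent, and *false twins* otherwise. To *substitute* a graph for a vertex is to replace the vertex by a module that induces this graph.

We use Gallai's theorem [11]. If $h\ge2$ and both $H$ and $\overline H$ are connected, then the maximal proper modules, which we call *parts*, partition $V(H)$. In particular, every proper module lies in one part. Contracting the parts gives a graph $Q$ with at least four vertices, all of whose proper modules have at most one vertex. We write $M_v$ for the part corresponding to $v\in V(Q)$.

**Observation 14.** *Let $H$ and $\overline H$ be connected, with $q$ parts. Suppose that the vertex set of a graph $J$ is partitioned into $q$ modules, each inducing an $H$-free graph. Then every copy of $H$ in $J$ has exactly one part in each of these modules.*

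*Proof.* Each of the $q$ modules meets the copy in a proper module, hence within one part. Together they must cover all $q$ parts. ∎

### 4.1 Reductions that keep the red group large

**Lemma 15.** *In each of the following situations, $H'$ is wild, and if $H'$ is paddable, then so is $H$.*

1. *$H$ is disconnected, and $H'$ is a wild component with the largest number of vertices.*
2. *$H$ and $\overline H$ are connected, and $H'$ is a wild graph induced by a part.*
3. *$H$ and $\overline H$ are connected, all parts are tame, and exactly one part $M_\sigma$ is a single vertex. Moreover, $Q$ has a leaf $\ell$ adjacent to $\sigma$, the graph $Q-\{\ell,\sigma\}$ is connected, and $H'=H-M_\ell$.*

*Proof.* In each case we extend a padded $H'$-encoding $(G,R,P)$ to a graph $G'$ with $O(K\,|V(G)|)$ vertices, keeping $R$ and $P$. The added pieces come in $N$ copies. After at most $K$ modifications, a copy of $H'$ within $V(G)$ therefore extends by untouched pieces to a copy of $H$. This gives (E2). It remains to show that $G'_S$ is $H$-free when $S$ is a witness for $G$.

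(1) For every other component $C$ of $H$, add as a disjoint piece the join of $N$ copies of $C$ if $C\cong H'$, and the disjoint union of $N$ copies of $C$ otherwise. Components of the second kind are $H'$-free by the choice of $H'$.

Suppose that $H$ has $j$ components isomorphic to $H'$. In a copy of $H$ in $G'_S$, these lie in the $j-1$ joins, so two of them lie in the same join. But a disconnected induced subgraph of that join lies within a single copy of $H'$, a contradiction.

(2) Substitute $G$ for the vertex of $Q$ that corresponds to $H'$. For every other vertex $v$, substitute $N$ copies of $H[M_v]$. Take their disjoint union if $H'$ is connected, and their join otherwise. In the latter case $\overline{H'}$ is connected.

This module is $H$-free, and it contains $H'$ if and only if $H[M_v]$ does. Since $G_S$ is $H'$-free, fewer of the substituted modules contain $H'$ than parts of $H$ do. Observation 14 excludes a copy of $H$.

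(3) The graph $H'-M_\sigma$ arises from a connected graph on at least two vertices by substituting graphs on at least two vertices. It is therefore 2-connected. The vertex in $M_\sigma$ has at least two neighbors in it. Thus $H'$ is 2-connected and has at least five vertices, so it is wild.

For each vertex $w$ of $G$, add $N$ disjoint copies of $H[M_\ell]$ completely joined to $w$. A copy of $H'$ in $G'_S$ lies in $G_S$ or in a copy of $K_1\vee H[M_\ell]$. The former is impossible. The latter forces $H'=K_1\vee P_4$, which has no twins. But if $H'$ has five vertices, then it contains a part of size two, a contradiction. ∎

### 4.2 Direct padding

**Lemma 16.** *Let $H$ be wild, and let $H$ and $\overline H$ be connected. If two parts $M_a,M_b$ are single vertices, then $H$ is paddable.*

*Proof.* Take an $H$-encoding $(G_0,R)$ from Theorem 10. Let $Q'$ be $Q$ with the pair $ab$ flipped. For $i=1,\dots,K^2|V(G_0)|$, obtain $G_i$ from $Q'$ by substituting $G_{i-1}$ for $a$, a new vertex $p_i$ for $b$, and $N$ disjoint copies of $H[M_v]$ for every other vertex $v$. Let $G$ be the last graph and let $P$ be the set of all $p_i$. Then $|V(G)|=O(K|P|)$. We claim that $(G,R\cup P)$ is an $H$-encoding.

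Suppose that a set of at most $K$ modifications flips a pair between $p_i$ and $V(G_{i-1})$. This pair and untouched copies of the other parts form a copy of $H$. So no new pair inside $R\cup P$ can be used, and (E2) is inherited from $(G_0,R)$.

Let $S$ be a witness for $G_0$, and assume that $(G_{i-1})_S$ is $H$-free. By Observation 14, a copy of $H$ in $(G_i)_S$ would give $Q\cong Q'$. These graphs have different numbers of edges. By induction, $G_S$ is $H$-free. ∎

The remaining graphs are handled by one further construction.

**Construction 3 (for Theorem 8).** Given an $H$-encoding $(G,R)$, add a set $P$ of $K^2|V(G)|$ vertices with no neighbors in $G$. There are two variants.

* **(a)** Let $ab$ be an edge of $H$. Leave $P$ independent, and lock $(P\setminus\{w\},w)$ with $ab$ for every $w\in R\cup P$.
* **(b)** Let $a,b$ be false twins of $H$. Make $P$ a clique. Lock $(P\setminus\{w\},w)$ with $ab$ for every $w\in P$, and lock $(P,w)$ with an arbitrary edge of $H$ for every $w\in R$.

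Call the result $G^+$. ◇

We have $|V(G^+)|=O(K|P|)$. Every pair inside $R\cup P$ that meets $P$ is locked, so $(G^+,R\cup P)$ satisfies (E2). To prove that $H$ is paddable, it thus suffices to show that $G^+_S$ is $H$-free for a witness $S$ of $(G,R)$.

A *stable cut* of $H$ is an independent set $U$, possibly empty, such that $H-U$ is disconnected.

**Lemma 17.** *In variant (a), suppose that $a,b$ are true twins or that $H$ has no false twins. If a copy of $H$ in $G^+_S$ meets the interior of a new lock, then the terminals of that lock which belong to the copy form a stable cut of the copy.*

*Proof.* The terminals are independent and separate the interior from everything else. So it suffices to show that the lock is $H$-free.

If $H$ has no false twins, then a copy inside the lock uses at most one vertex of $P\setminus\{w\}$. It would thus be $H$ with the edge $ab$ deleted, which is impossible.

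Let $a,b$ be true twins, and let $\nu(J)$ be the number of distinct open neighborhoods in a graph $J$. Passing to an induced subgraph does not increase $\nu$, and adding a false twin does not change it. The lock arises from $H-b$ by adding false twins of $a$. The vertex $b$ has no false twin in $H$, since such a vertex would be adjacent to $a$ and hence to $b$. Therefore $\nu(H-b)<\nu(H)$, and the lock is $H$-free. ∎

**Lemma 18.** *A wild graph $H$ is paddable in each of the following cases.*

1. *$H$ is hinged.*
2. *$H$ has false twins but no true twins, and either $H=C_4$ or $H$ has no stable cut of size at most two.*
3. *$H$ has no stable cut.*

*Proof.* (1) Apply variant (a), with a hinge $ab$, to the encoding of Lemma 11. Each new lock arises from a triangle-free graph by substituting an independent set for $a$, so no new triangle appears. Every edge of $G^+_S$ still lies in fewer triangles than the hinge of $H$.

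(2) Apply variant (b) to an encoding from Theorem 10, and let $C$ be a copy of $H$ in $G^+_S$. The vertices of $P$ are pairwise true twins, so $C$ contains at most one of them. Hence $C$ contains at most two terminals of any new lock, and these are nonadjacent. Counting vertices and edges shows that $C$ is not contained in a new lock.

If $C$ meets the interior of a new lock, then it has a stable cut of size at most two, so $H=C_4$. With only one vertex of $P$ present, the interior vertices of locks with $w\in P$ have degree one. The locks with $w\in R$ are then four-vertex paths whose inner vertices have no other neighbors. Neither kind of interior vertex lies on an induced $C_4$.

So $C$ avoids all new interiors. Being connected, it lies in $G_S$, a contradiction.

(3) By (2), we may assume that $H$ has true twins or has no false twins. Apply variant (a) to an encoding from Theorem 10, with $a,b$ true twins if there are any. By Lemma 17, a copy of $H$ avoids all new interiors. Being connected, it lies in $G_S$, a contradiction. ∎

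### 4.3 Proof of Theorem 8

Suppose that $H$ is a smallest wild graph that is not paddable. Then so is $\overline H$. Thus Lemmas 15, 16, and 18 apply to neither graph.

**Step 1: $H$ and $\overline H$ are connected.** Otherwise, assume that $\overline H$ is disconnected. By Lemma 15(1), its components are tame. So $H$ is a join of at least two factors, each of which is $K_1$, $2K_1$, $\overline{P_3}$, or $P_4$.

By Lemma 18(3), $H$ has a stable cut $U$. The disconnected graph $H-U$ lies in one factor, so $U$ contains all other factors. As $U$ is independent, there is exactly one other factor, it is edgeless, and $U$ is its vertex set. Hence $H$ is the join of $K_1$ or $2K_1$ with $2K_1$ or $\overline{P_3}$. Such a graph is $P_3$, $C_4$, or hinged. This contradicts wildness or Lemma 18.

**Step 2: The stable cuts of $H$.** By Lemma 15(2), all parts are tame. In particular, independent sets and cliques within a part have at most two vertices. By Lemma 16, at most one part is a single vertex. If there is such a part, we denote both its vertex and the corresponding vertex of $Q$ by $\sigma$.

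Call $v\in V(Q)$ *weak for $H$* if $Q-v$ is disconnected and $M_v$ is independent in $H$.

Let $U$ be a stable cut of $H$, and let $W=\{v\in V(Q):M_v\subseteq U\}$. The graph $H-U$ arises from $Q-W$ by substituting nonempty graphs. If $|W|\le1$, then $Q-W$ has at least three vertices and must therefore be disconnected. This gives the following.

> $(\ast)$ Every stable cut $U$ contains the part of a weak vertex or contains at least two parts. If it contains two parts and $|U|\le3$, then $U$ consists of $\sigma$ and a part of size two.

**Step 3: The shape of $Q$.** We claim that, after possibly complementing $H$, one of the following holds.

* **(A)** No vertex is weak for $H$.
* **(B)** $Q$ has a leaf $\ell$ with neighbor $r$, and a vertex $u$ adjacent to all other vertices except $\ell$. Moreover, $H[M_\ell]=K_2$ and $H[M_r]=2K_1$. Every cut vertex of $Q$ belongs to $\{r,u\}$ and differs from $\sigma$.

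Suppose that (A) fails for both $H$ and $\overline H$. Let $r$ be weak for $H$, and let $\ell$ be weak for $\overline H$. A graph and its complement cannot both be disconnected, so $r\ne\ell$. For the same reason we may assume that $Q-\{r,\ell\}$ is connected, by complementing and exchanging $r$ and $\ell$ if necessary.

Since $Q-r$ is disconnected, $\ell$ is a leaf with neighbor $r$. Lemma 15(3) gives $r\ne\sigma$, so $H[M_r]=2K_1$.

The union of the components of $\overline Q-\ell$ that do not contain $r$ is a proper module of $Q$. It is therefore a single vertex $u$. In $\overline Q$, the vertex $u$ is a leaf with neighbor $\ell$, and $\overline Q-\{u,\ell\}$ is connected. Lemma 15(3) for $\overline H$ gives $\ell\ne\sigma$, so $H[M_\ell]=K_2$.

In $Q$, the vertex $u$ is adjacent to all other vertices except $\ell$, so only $r$ and $u$ can be cut vertices. Suppose that $u$ is one. The components of $Q-u$ that do not contain $r$ together form a proper module. They thus consist of a single leaf $\ell'$, and $Q-\{u,\ell'\}$ is connected. Lemma 15(3) gives $u\ne\sigma$. This proves the claim.

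In both (A) and (B), the vertex $\sigma$, if it exists, is not a cut vertex of $Q$, and hence not of $H$.

**Step 4: $H$ has true twins.** This is clear in case (B). In case (A), suppose that it has none. By $(\ast)$, $H$ has no stable cut of size at most two. By Lemma 18(2), it has no false twins either. Then every part other than $\{\sigma\}$ induces $P_4$, so no independent set contains two parts. By $(\ast)$, $H$ has no stable cut at all, contradicting Lemma 18(3).

**Step 5: Padding.** Let $a,b$ be true twins of $H$, with $\{a,b\}=M_\ell$ in case (B). Apply Construction 3(a) to an encoding from Theorem 10. Since $H$ is not paddable, for some instance and witness $S$ the graph $G^+_S$ contains a copy of $H$. We identify this copy with $H$.

The vertices of $P$ are pairwise false twins. So $P'=P\cap V(H)$ is an independent set inside one part, and $|P'|\le2$. As $H$ is connected and $G_S$ is $H$-free, $H$ meets the interior of some new lock.

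Consider any such lock, say on $(P\setminus\{w\},w)$. By Lemma 17, the set $U=V(H)\cap(P\cup\{w\})$ is a stable cut, and $|U|\le3$.

Suppose that $U$ contains the part $M_v$ of a weak vertex $v$. Then we are in case (B), $v\in\{r,u\}$, and $|M_v|=2$. So $M_v$ contains a vertex of $P$. The neighborhood of this vertex consists of copies of $M_r$ in distinct lock interiors. It is independent, so the vertex lies in no triangle.

Every vertex of $M_r$ forms a triangle with $a$ and $b$, so $v=u$. Since $M_u$ is completely joined to $H-M_u-M_\ell$, the latter graph is edgeless. Hence $H-M_\ell$ is bipartite. As $M_r$ is independent, every triangle of $H$ contains the edge $ab$. So $H$ is hinged, contradicting Lemma 18(1).

By $(\ast)$, the set $U$ therefore consists of $\sigma$ and a part of size two. Since $|P'|\le2$ and $P'$ lies in one part, that part is $P'$, and $w=\sigma$. This holds for every new lock whose interior meets $H$.

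Because $\sigma$ is not a cut vertex, every component of $H-U$ contains a neighbor of $P'$. Each component thus lies in the interior of a lock with terminals $P\cup\{\sigma\}$. All terminals have the same neighbors in such an interior, because $a$ and $b$ are twins. Consequently, $U=P'\cup\{\sigma\}$ is a proper module of $H$. This contradicts the fact that $\{\sigma\}$ is a part, and completes the proof of Theorem 8. ∎

## 5 Conclusion

We have classified the parameterized complexity of Modification-Fair $H$-Free Editing for every graph $H$ and every number of colors. The tractability that Froese, Kellerhals, and Niedermeier found for cluster graphs extends to cographs and to arbitrarily many groups. Unless FPT = W[1], it extends to no forbidden graph beyond the induced subgraphs of $P_4$.

Several questions remain open. Our witnesses use both insertions and deletions, so the deletion and completion variants need their own classifications. For finite families of forbidden graphs, Theorem 3 gives a sufficient condition for tractability, but we do not know the exact boundary. Finally, our lower bound concerns perfect fairness and an exact budget, whereas Proposition 4 concerns a fixed absolute tolerance. Between them lies the normalized tolerance used in the experiments of [9]. Which graphs $H$ remain hard when that tolerance is a positive constant, or when the budget may be exceeded by a constant factor?
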